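# A Sharp Threshold for the Global Convergence of Newton's Method for the Evaluation Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedieu and Shub applied their multihomogeneous Newton method to the evaluation map $(f,x)\mapsto f(x)$, with both $f$ and $x$ unknown, and proved convergence in a thin tube around the solution variety. We ask when this undamped iteration converges from every nonsingular point. Give each group of variables a weight $\ge 1$ in the metric. Then it does so if and only if each weight is at least the largest degree in its group. In that case we bound the number of steps independently of the dimensions. At the threshold, for equations with a common multidegree of total degree at least two, the exponent in our bound is optimal.

## 1. Introduction and Main Results.

### Section 1.1. Introduction.

Projective Newton's method, due to Shub [10], was extended to products of projective spaces by Dedieu and Shub [4]. One of their examples is the evaluation map $ev(f,x)=f(x)$ for $m$ homogeneous polynomials of degrees at most $D$. Here the iteration moves the system as well as the point. By [4], Theorem 4, it converges when the starting pair is within a distance of order $1/(D^2\sqrt m)$ of the solution variety $V=\{f(x)=0\}$. Its limit is a projection $M_{ev}$ of this tube onto $V$.

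How far does $M_{ev}$ extend? In particular, does the iteration converge from every point at which the derivative is onto? We show that the answer is yes for multilinear systems, and no as soon as one degree exceeds one. The failure is caused by the metric, which gives all the projective factors the same weight. It disappears exactly when each factor is weighted by at least its degree.

Let $\mathbb E_j=\mathbb C^{n_j}$ with $n_j\ge2$ for $1\le j\le r$, and let $\mathbb E=\mathbb E_1\times\dots\times\mathbb E_r$. For $1\le i\le m$, let $\mathcal H_i$ be the space of polynomials on $\mathbb E$ which are homogeneous of degree $d_{ij}\ge0$ in the $j$-th group of variables. We put
$$\mathcal H=\prod_i\mathcal H_i,\qquad D_j=\max_i d_{ij},\qquad \mathbb X=\mathbb P(\mathcal H)\times\mathbb P(\mathbb E_1)\times\dots\times\mathbb P(\mathbb E_r),$$
and suppose $D_j\ge1$. No relation between $m$ and the $n_j$ is assumed.

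As in [4], $\mathcal H$ carries the Bombieri–Weyl product. The $\mathcal H_i$ are mutually orthogonal, and so are distinct monomials. The monomial with multi-indices $\alpha_1,\dots,\alpha_r$ has squared norm $\prod_j\alpha_j!/|\alpha_j|!$.

Unless otherwise stated, a point $p=(f,x)\in\mathbb X$ is represented with $\|f\|=\|x_j\|=1$. Then $\|f(x)\|\le1$, and we write
$$\nu(p)=\|f(x)\|,\qquad \delta(p)=1-\nu(p)^2,\qquad \omega(p)=\frac{\nu(p)^2}{\delta(p)}.$$
The solution variety is $V=\{\nu=0\}$. The *singular set* is $\Sigma=\{\nu=1\}$. It consists of the pairs in which every $f_i$ is a multiple of $\prod_j\langle\,\cdot\,,x_j\rangle^{d_{ij}}$.

Throughout the paper we fix real weights $w_j\ge1$. The tangent space at $p$ is $f^\perp\times x^\perp$, where $x^\perp=\prod_jx_j^\perp$, and we give it the norm
$$\|(\dot f,\dot x)\|^2=\|\dot f\|^2+\sum_jw_j\|\dot x_j\|^2 .$$
The associated Riemannian distance is denoted by $d_R$.

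**Definition 1.** For $p=(f,x)\notin\Sigma$, let $(\dot f,\dot x)\in f^\perp\times x^\perp$ be the solution of least norm of
$$\dot f(x)+Df(x)\dot x=-f(x).\tag{1}$$
The Newton iterate of $p$ is $N(p)=(f+\dot f,\,x+\dot x)\in\mathbb X$.

A change of representatives only rescales the equations (1), so $N(p)$ depends on $p$ alone. When all the weights equal $1$, $N$ is the multihomogeneous Newton iteration of [4] applied to $ev$.

**Proposition 1.** *The left side of (1) maps $f^\perp\times x^\perp$ onto $\mathbb C^m$ if and only if $p\notin\Sigma$. The map $N$ is continuous from $\mathbb X\setminus\Sigma$ to itself.*

We write $M(p)=\lim_kN^k(p)$ when this limit exists. Since $f$ moves, $M(p)$ consists of a new system together with one of its zeros. None of our results is about solving a fixed system.

### Section 1.2. Quadratic Convergence.

The first theorem holds for all weights. Let $\rho=\max(1,\max_jD_j/w_j)$.

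**Theorem 1.** *If $\omega(p)\le4/\rho^2$, then $N^k(p)$ converges to a point $M(p)\in V$, and for every $k\ge0$
$$\omega(N^k(p))\le\left(\frac12\right)^{2^k-1}\omega(p),\qquad d_R(N^k(p),M(p))\le3\,\omega(N^k(p))^{1/2}.$$
The hypothesis holds whenever $d_R(p,V)\le\frac34\rho^{-3/2}$.*

In the setting of [4] we have $\rho=D$, so the tube has radius $\frac34D^{-3/2}$ for any number of equations.

Newton's method with the Moore–Penrose inverse goes back to Ben-Israel [1]. Local convergence theorems are given by Shub and Smale [11] and by Dedieu and Kim [3]. The limit map near the solution set is studied by Zhang [12], and for a related iteration by Schost and Spaenlehauer [9].

### Section 1.3. Global Convergence.

When $w_j\ge D_j$ for all $j$, Theorem 1 applies on the set $\{\omega\le4\}=\{\delta\ge1/5\}$. Our main result says that every orbit reaches this set.

**Definition 2.** Let $k(p)$ be the least $k\ge0$ such that $\omega(N^k(p))\le4$, and let $W=\max(2,\sum_jw_j)$.

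**Theorem 2.** *Suppose that $w_j\ge D_j$ for all $j$. Then for every $p\notin\Sigma$ the sequence $N^k(p)$ converges to a point of $V$, and $M$ is a continuous retraction of $\mathbb X\setminus\Sigma$ onto $V$. Moreover
$$k(p)\le64\,\delta(p)^{-(1-1/W)}+23\log(2W).$$
If $w_j\ge(1+\kappa)D_j$ for all $j$, with $0<\kappa\le1/2$, then also
$$k(p)\le2+\frac{16}{\kappa}\log\frac{2W}{\delta(p)}.$$*

Global convergence for underdetermined systems is usually obtained by damping. For instance, Polyak and Tremba [8] prove it for a damped iteration when the derivative is Lipschitz and uniformly onto. In Theorem 2 all the steps are full steps, although the derivative degenerates along $\Sigma$. We know of no earlier global result for this iteration.

The proof attaches to $f$ the Gram matrices of its partial derivatives. These matrices are classical. Up to normalization they give the moment map for the action of the unitary group on forms (Ness [6]), and the one-particle density matrix of a system of bosons (Penrose and Onsager [7]). A Newton step changes each of them by an explicit matrix of rank at most two. From this we build a bounded function which increases at every long step.

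### Section 1.4. Cycles.

**Theorem 3.** *If $1\le w_j<D_j$ for some $j$, then $N$ has an orbit of exact period two in $\mathbb X\setminus(\Sigma\cup V)$, consisting of real points.*

Together with Theorem 2, this answers our question.

**Corollary 1.** *For weights $w_j\ge1$, the Newton sequence converges for every $p\notin\Sigma$ if and only if $w_j\ge D_j$ for all $j$. In particular, the unweighted iteration of Dedieu and Shub has this property if and only if $d_{ij}\le1$ for all $i,j$.*

For example, consider the map $(A,B,\alpha,\beta,x)\mapsto(\beta A-\alpha B)x$, with the $m\times n$ matrices $A,B$ among the unknowns. From every nonsingular start, the unweighted iteration converges to a pencil together with a solution of $(\beta A-\alpha B)x=0$. For a single binary quadratic form, the unweighted iteration already has a cycle.

Below the threshold, we do not know whether the set of nonconvergent starting points has measure zero.

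### Section 1.5. Slow Orbits at the Threshold.

The bound of Theorem 2 is logarithmic in $1/\delta$ above the threshold, but only polynomial at the threshold. This loss is real, and the exponent is the right one.

**Theorem 4.** *Suppose that $w_j=D_j$ for all $j$, that $\sum_jD_j\ge2$, and that some equation has multidegree $(D_1,\dots,D_r)$. There is a constant $c_W>0$, depending only on $W=\sum_jD_j$, with the following property. For every sufficiently small $\delta_0>0$ there is a real point $p$ with
$$\delta(p)\ge\delta_0\qquad\text{and}\qquad k(p)\ge c_W\,\delta_0^{-(1-1/W)}.$$*

For the pencil example, the worst number of steps over $\{\delta\ge\delta_0\}$ is therefore of exact order $\delta_0^{-1/2}$.

Section 2.1 contains formulas for a single Newton step. The theorems of Sections 1.2 to 1.5 are then proved, in the same order, in Sections 2.2 to 2.5.

## 2. Proofs of Theorems.

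### Section 2.1. One Newton Step.

Hermitian products are linear in the first argument. For $y\in\mathbb E$ let $K_{y,i}=\prod_j\langle\,\cdot\,,y_j\rangle^{d_{ij}}\in\mathcal H_i$, and for $b\in\mathbb C^m$ let $bK_y=(b_iK_{y,i})_i\in\mathcal H$. The Bombieri–Weyl product is invariant under unitary changes of coordinates in each $\mathbb E_j$, and
$$f_i(y)=\langle f_i,K_{y,i}\rangle,\qquad\|K_{y,i}\|=\prod_j\|y_j\|^{d_{ij}}.$$
See [2], Chapters 12 and 14, for $r=1$. The general case is a tensor product.

Fix $p=(f,x)$. Let $J_j:x_j^\perp\to\mathbb C^m$ be the restriction of $Df(x)$, with components $J_{ij}$, and put
$$a=f(x),\qquad S=\sum_j\frac{J_jJ_j^*}{w_j}.$$
Choose orthonormal coordinates in which each $x_j$ is the first basis vector, and call the other coordinates *transverse*. Let $f_i^{(l)}$ be the part of $f_i$ of total degree $l$ in the transverse coordinates. These parts are orthogonal, and
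$$f_i^{(0)}=a_iK_{x,i},\qquad\|f_i^{(1)}\|^2=\sum_j\frac{\|J_{ij}\|^2}{d_{ij}},\qquad\sum_i\sum_{l\ge1}\|f_i^{(l)}\|^2=\delta .$$
Here and below, terms with denominator $d_{ij}=0$ are omitted; their numerators vanish. In particular
$$\|S\|\le\operatorname{tr}S\le\rho\,\delta.\tag{2}$$

Let $T(\dot f,\dot x)$ denote the left side of (1). As in [4], Lemma 13, we compute its adjoint. For $\lambda\in\mathbb C^m$,
$$T^*\lambda=\Big(\lambda K_x-\langle\lambda,a\rangle f,\ (J_j^*\lambda/w_j)_j\Big),\qquad TT^*=I-aa^*+S.\tag{3}$$
Thus $TT^*\ge\delta I$, and $T$ is onto when $p\notin\Sigma$.

The next lemma shows that, projectively, the system changes by a relaxed projection of Kaczmarz type [5] towards the systems which vanish at $x$.

**Lemma 1.** *Let $p\notin\Sigma$, $b=(I+S)^{-1}a$ and $\sigma=1-\langle b,a\rangle$. Then $0\le1-\sigma\le\nu^2$, and $N(p)=(g,x+\dot x)$ with
$$g=f-bK_x,\qquad\dot x_j=-\frac{J_j^*b}{\sigma w_j}.$$
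Put
$$t_j=\|\dot x_j\|,\qquad z^2=\sum_jw_jt_j^2,\qquad\eta=\sigma z^2,\qquad\varepsilon=\|g\|^2 .$$
Then*

1. *$g(x)=Sb=-\sigma\sum_jJ_j\dot x_j$ and $\langle Sb,b\rangle=\sigma\eta$,*
2. *$\delta\le\varepsilon=\sigma(1-\eta)$ and $\|b\|^2\le1-\varepsilon$,*
3. *$z^2\le\omega/4$ and $d_R(p,N(p))\le\omega^{1/2}$.*

**Proof.** The bounds on $1-\sigma$ follow from $0\le(I+S)^{-1}\le I$. The Newton step is $-T^*\lambda$, where $TT^*\lambda=a$. Since $TT^*b=a-\langle b,a\rangle a=\sigma a$, we have $\lambda=b/\sigma$. By (3) this gives the formula for $\dot x_j$, and also $f+\dot f=g/\sigma$.

Assertion 1 follows from $g(x)=a-b=Sb$ and $J_j^*b=-\sigma w_j\dot x_j$.

Next, $1-\sigma=\langle b,(I+S)b\rangle=\|b\|^2+\sigma\eta$. Hence
$$\varepsilon=1-2(1-\sigma)+\|b\|^2=\sigma(1-\eta),\qquad\|b\|^2=1-\sigma(1+\eta)\le1-\varepsilon.$$
Since $g_i^{(l)}=f_i^{(l)}$ for $l\ge1$, we have $\varepsilon\ge\delta$. This proves 2.

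Finally, the squared norm of the step is $\langle TT^*\lambda,\lambda\rangle=\langle a,\lambda\rangle$, and
$$\delta\|\lambda\|^2+z^2\le\langle a,\lambda\rangle\le\nu\|\lambda\|.$$
This gives $z^2\le\nu^2/(4\delta)$ and $\|\lambda\|\le\nu/\delta$, so the step has squared norm at most $\omega$. In each projective factor, a step of length $t$ moves the point by $\arctan t\le t$. This proves 3. □

From now on a prime denotes the value of a quantity at $N(p)$.

**Lemma 2.** *Let $p\notin\Sigma$ and $Z=\rho z^2$. Then
$$\delta'\ge\prod_j(1+t_j^2)^{-D_j},\qquad\omega'\le e^Z-1-Z+\nu^4Z .$$*

**Proof.** Put $\Pi_i=\prod_j(1+t_j^2)^{d_{ij}}$ and $Z_i=\sum_jd_{ij}t_j^2$. Then $\Pi_i\le e^{Z_i}$ and $Z_i\le Z$. Consider $K=K_{x+\dot x,i}$. Its parts of transverse degree $0$, $1$ and $\ge2$ have squared norms $1$, $Z_i$ and $\Pi_i-1-Z_i$.

By Lemma 1.1, $g_i(x)=-\sigma\langle f_i^{(1)},K^{(1)}\rangle$. Therefore
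$$g_i(x+\dot x)=(1-\sigma)\langle f_i^{(1)},K^{(1)}\rangle+\sum_{l\ge2}\langle f_i^{(l)},K^{(l)}\rangle .$$
The Cauchy–Schwarz inequality and $1-\sigma\le\nu^2$ give
$$|g_i(x+\dot x)|^2\le R_i\sum_{l\ge1}\|f_i^{(l)}\|^2,\qquad R_i=\Pi_i-1-Z_i+\nu^4Z_i\le\Pi_i-1.$$
We divide by $\varepsilon\Pi_i$, sum over $i$ and use $\delta\le\varepsilon$. This yields
$$\nu'^2\le\max_i\frac{R_i}{\Pi_i}\le\max_i\frac{R_i}{1+R_i}.$$
Hence $\delta'>0$ and $1/\delta'-1=\omega'\le\max_iR_i$. Both assertions follow. □

**Proof of Proposition 1.** We have seen that $T$ is onto outside $\Sigma$. On $\Sigma$ we have $S=0$ by (2), so $TT^*a=0$ with $a\ne0$, and $T$ is not onto. Lemma 1 shows that $N$ is continuous, and Lemma 2 shows that $N(p)\notin\Sigma$. □

For the examples we record Lemma 1 in the case of one real binary form $f$, of arbitrary norm $F$, with weight $w$. Let $x,u$ be an orthonormal basis of $\mathbb R^2$, $a=f(x)$ and $J=Df(x)u$. Then $N(f,x)=(f-bK_x,\,x+\dot x)$ with
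$$b=\frac{aF^2}{F^2+J^2/w},\qquad\dot x=-\frac{Jb}{w(F^2-ab)}\,u=-\frac{Ja}{w(F^2-a^2)+J^2}\,u.\tag{4}$$

### Section 2.2. Quadratic Convergence.

**Proof of Theorem 1.** Suppose $\omega\le4/\rho^2$. By Lemma 1.3 we have $Z\le\rho\omega/4\le1$, and hence $e^Z-1-Z\le Z^2$. Also $\nu^4=\omega^2/(1+\omega)^2\le\omega/4$. Lemma 2 gives
$$\omega'\le\frac{\rho^2\omega^2}{16}+\frac{\rho\,\omega^2}{16}\le\frac{\rho^2\omega^2}{8}.$$
The first estimate of the theorem follows by induction. We apply it with $N^k(p)$ in place of $p$ and use Lemma 1.3. The distances between successive iterates from $N^k(p)$ on then add up to at most
$$\omega(N^k(p))^{1/2}\sum_{l\ge0}2^{(1-2^l)/2}\le3\,\omega(N^k(p))^{1/2}.$$
This proves convergence to a point of $V$, and the second estimate.

It remains to check the statement about the tube. By (2) and (3), the derivative of $\nu^2$ along a unit tangent vector is at most
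$$2\|T^*a\|=2\big(\nu^2\delta+\langle Sa,a\rangle\big)^{1/2}\le2\nu\sqrt{2\rho\delta}.$$
So $\arcsin\nu$ is $\sqrt{2\rho}$-Lipschitz. If $d_R(p,V)\le\frac34\rho^{-3/2}$, the convexity of the tangent gives
$$\omega^{1/2}=\tan\arcsin\nu\le\tan\frac{3\sqrt2}{4\rho}\le\frac1\rho\tan\frac{3\sqrt2}4<\frac2\rho .\qquad\square$$

### Section 2.3. Global Convergence.

In this section $w_j\ge(1+\kappa)D_j$ for all $j$, where $0\le\kappa\le1/2$. The value $\kappa=0$ is allowed. In particular $\rho=1$.

For $u\in\mathbb E_j$, let $\partial_uf_i$ be the derivative of $f_i$ in the direction $u$. It has degree $d_{ij}-1$ in the $j$-th group, and we use the Bombieri–Weyl product of that multidegree. Define a positive semidefinite operator $\Gamma_j(f)$ on $\mathbb E_j$ by
$$\langle\Gamma_j(f)u,v\rangle=\frac1{w_j}\sum_i\frac{\langle\partial_uf_i,\partial_vf_i\rangle}{d_{ij}}.$$
Let $\pi_j$ be the orthogonal projection onto $x_j^\perp$. At $p=(f,x)$ we put
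$$q_j=\operatorname{tr}\Gamma_j(f)-\langle\Gamma_j(f)x_j,x_j\rangle,\qquad\mu_j=\pi_j\Gamma_j(f)x_j,$$
$$Q=\sum_jw_jq_j,\qquad U=\sum_jw_j\|\mu_j\|^2,\qquad L=Q+\tfrac12U .$$
The numbers $Q$, $U$ and $L$ depend only on $p$. We shall show that $L$ increases whenever $z^2\ge2$.

**Lemma 3.** *We have $\operatorname{tr}\Gamma_j(f)\le\|f\|^2$, and $\delta\le Q\le L\le\frac32W$.*

**Proof.** Differentiation with respect to one coordinate of $\mathbb E_j$ takes distinct monomials to orthogonal polynomials. If this coordinate has exponent $l$ in a monomial of $\mathcal H_i$, the squared norm of the monomial is multiplied by $l\,d_{ij}$. Summing over all the coordinates, or over the transverse ones, we get
$$\operatorname{tr}\Gamma_j(f)=\sum_i\frac{d_{ij}}{w_j}\|f_i\|^2\le\|f\|^2,\qquad Q=\sum_{i,l}l\,\|f_i^{(l)}\|^2\ge\delta .$$
Positivity of $\Gamma_j(f)$ gives $\|\mu_j\|^2\le q_j\langle\Gamma_j(f)x_j,x_j\rangle\le q_j\le1$. Hence $L\le\frac32W$. □

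**Lemma 4.** *With $g$ as in Lemma 1,
$$q_j=\operatorname{tr}\Gamma_j(g)-\langle\Gamma_j(g)x_j,x_j\rangle,\qquad\mu_j=\pi_j\Gamma_j(g)x_j-\sigma\dot x_j .$$*

**Proof.** For $u\in x_j^\perp$ we have $\partial_uK_{x,i}=0$, so $\partial_uf=\partial_ug$. Thus $\Gamma_j(f)$ and $\Gamma_j(g)$ have the same compression to $x_j^\perp$. Taking its trace gives the first identity.

The polynomial $\partial_{x_j}K_{x,i}$ is $d_{ij}$ times the reproducing kernel at $x$ in the lowered multidegree. So for $u\in x_j^\perp$,
$$\langle(\Gamma_j(f)-\Gamma_j(g))u,x_j\rangle=\frac1{w_j}\sum_i\bar b_i\,\partial_uf_i(x)=\frac{\langle u,J_j^*b\rangle}{w_j}=\langle u,-\sigma\dot x_j\rangle .$$
This is the second identity. □

Write $\dot x_j=t_ju_j$, where $u_j\in x_j^\perp$ is a unit vector, chosen arbitrarily if $t_j=0$. Put
$$c_j=(1+t_j^2)^{-1/2},\qquad s_j=t_jc_j,\qquad P=\sum_jw_js_j^2,$$
$$x_j'=c_jx_j+s_ju_j,\qquad u_j'=-s_jx_j+c_ju_j.$$
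Then $(g/\sqrt\varepsilon,x')$ is a unit representative of $N(p)$, and $u_j'$ is a unit vector orthogonal to $x_j'$.

We call the step at $p$ *long* if $z^2\ge2$.

**Lemma 5.** *For a long step, $\eta\le1/2$, $\sigma\le\eta/2$, $\sigma\eta\le1/8$ and $\varepsilon\le1/8$. If the step at $p$ is not long, then $\omega(N^2(p))<4$.*

**Proof.** By Lemma 1 and (2),
$$\sigma\eta=\langle Sb,b\rangle\le\delta\le\sigma(1-\eta),$$
so $\eta\le1/2$. For a long step, $\sigma=\eta/z^2\le\eta/2$. Hence $\sigma\eta\le1/8$ and $\varepsilon\le\eta(1-\eta)/2\le1/8$.

If $z^2<2$, Lemma 2 gives $\omega'\le e^2-1<6.4$. Then $z'^2<1.6$ by Lemma 1.3, and Lemma 2 gives $\omega(N^2(p))\le e^{1.6}-1<4$. □

The next lemma bounds $Q'$ from below by evaluating a derivative of the new system at the old point.

**Lemma 6.** *For a long step, the number $G=(1-\varepsilon)Q'-\varepsilon P$ satisfies
$$G\ge(\kappa+3\eta)\,\sigma P .$$*

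**Proof.** Fix $j$, and define vectors of $\mathbb C^m$ by $X=c_jJ_ju_j$ and $Y=s_j\,g(x)$. Euler's formula gives $\partial_{u_j'}g_i(x)=X_i-d_{ij}Y_i$. The norm of a polynomial is at least the modulus of its value at $x$, so
$$\varepsilon w_jq_j'\ge w_j\langle\Gamma_j(g)u_j',u_j'\rangle\ge\sum_i\frac{|X_i-d_{ij}Y_i|^2}{d_{ij}}\ge\frac{1+\kappa}{w_j}\|X\|^2-2\operatorname{Re}\langle X,Y\rangle .$$
In the last inequality we used that $X_i=0$ when $d_{ij}=0$. The right side equals
$$\frac{\kappa\|X\|^2+\|X-w_jY\|^2}{w_j}-w_j\|Y\|^2 .$$
By Lemma 1 and (2),
$$\langle X,b\rangle=-\sigma w_js_j,\qquad\langle X-w_jY,b\rangle=-\sigma w_js_j(1+\eta),$$
$$\|Y\|^2=s_j^2\|Sb\|^2\le s_j^2\|S\|\langle Sb,b\rangle\le s_j^2\,\varepsilon\sigma\eta .$$
Since $\|b\|^2\le1-\varepsilon$, the Cauchy–Schwarz inequality gives
$$\varepsilon w_jq_j'\ge w_js_j^2\left(\sigma^2\,\frac{\kappa+(1+\eta)^2}{1-\varepsilon}-\varepsilon\sigma\eta\right).$$
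We sum over $j$ and multiply by $(1-\varepsilon)/\varepsilon$. With $\varepsilon=\sigma(1-\eta)$ and $(1+\eta)^2\ge(1-\eta)(1+3\eta)$, we obtain
$$(1-\varepsilon)Q'\ge\sigma P\left(\frac{\kappa+(1+\eta)^2}{1-\eta}-\eta\right)\ge\sigma P(1+\kappa+2\eta).$$
Subtracting $\varepsilon P=\sigma P(1-\eta)$ proves the lemma. □

**Lemma 7.** *For a long step, $L'-L\ge\frac18(G+U')$.*

**Proof.** Fix $j$ and drop it from the notation. Put $\Gamma'=\Gamma(g)/\varepsilon$ and $\Delta=1-\langle\Gamma'x',x'\rangle$. Then
$$\Gamma'=(1-\Delta)\,x'x'^*+E+C,\qquad E=\mu'x'^*+x'\mu'^*,$$
where $C\ge0$ is the compression of $\Gamma'$ to $x'^\perp$. By Lemma 3, $\operatorname{tr}C=q'\le\Delta\le1$. Since $x=cx'-su'$,
$$|\langle Ex,x\rangle|\le2s\|\mu'\|,\qquad\|Ex\|\le\|\mu'\|,\qquad\|Cx\|\le s\Delta .$$

The first identity of Lemma 4 gives
$$q\le\varepsilon q'+\varepsilon s^2(1-\Delta)+2\varepsilon s\|\mu'\|.$$
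Now $2\varepsilon s\|\mu'\|\le3\varepsilon^2s^2+\frac13\|\mu'\|^2$, and $\varepsilon^2\le\sigma^2\le\sigma\eta/2$ by Lemma 5. Hence
$$q\le\varepsilon q'+\varepsilon s^2-\varepsilon s^2\Delta+\tfrac32\sigma\eta s^2+\tfrac13\|\mu'\|^2.\tag{5}$$

We have $\pi(x'x'^*x)=sc\,u$, so the second identity of Lemma 4 gives
$$\|\mu\|\le A+2\varepsilon s\Delta+\varepsilon\|\mu'\|,\qquad A=\sigma t-\varepsilon sc=\sigma s(st+c\eta).$$
Since $w\ge1$, we have $\sigma t^2\le\eta$. Thus
$$A^2\le\sigma^2s^2(t^2+\eta^2)\le\sigma\eta s^2(1+\sigma\eta)\le\tfrac98\sigma\eta s^2 .$$
We apply $(\alpha_1+\alpha_2+\alpha_3)^2\le2\alpha_1^2+4\alpha_2^2+4\alpha_3^2$ and use $\varepsilon\le1/8$ and $\Delta\le1$. This gives
$$\tfrac12\|\mu\|^2\le\tfrac98\sigma\eta s^2+\varepsilon s^2\Delta+\tfrac1{32}\|\mu'\|^2.\tag{6}$$

When (5) and (6) are added, the terms in $\Delta$ cancel. We multiply by $w_j$, sum over $j$ and use $\frac13+\frac1{32}\le\frac38$ to get
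$$L\le\varepsilon Q'+\varepsilon P+\tfrac{21}8\sigma\eta P+\tfrac38U'.$$
Therefore $L'-L\ge G-\frac{21}8\sigma\eta P+\frac18U'$. By Lemma 6, $\frac{21}8\sigma\eta P\le\frac78G$. □

Put $\alpha=1-1/W\in[\frac12,1)$ and
$$\phi(\xi)=\frac{\xi^{1+\alpha}}{1+\xi^\alpha},\qquad\xi>0.$$
Then $\phi(\xi)\le\min(\xi,\xi^{1+\alpha})$, and the derivative of $\phi$ lies between $0$ and $1$.

**Lemma 8.** *For a long step, $L'-L\ge\frac3{64}\phi(L')$ and $L'-L\ge\frac\kappa{16}L'$.*

**Proof.** Let $|w|=\sum_jw_j\le W$. The sequences $s_j^2$ and $c_j^{-2}$ are ordered in the same way. We apply Chebyshev's sum inequality, the arithmetic-geometric mean inequality, Lemma 2 and Lemma 3, in this order:
$$z^2=\sum_jw_js_j^2c_j^{-2}\ge P\sum_j\frac{w_j}{|w|}c_j^{-2}\ge P\prod_jc_j^{-2w_j/|w|}\ge P\,\delta'^{-1/W}\ge P\,Q'^{-1/W}.$$
Thus $\eta\ge\sigma P\,Q'^{-1/W}$.

If $\sigma P\ge Q'/2$, Lemma 6 gives $G\ge\frac\kappa2Q'+\frac34Q'^{1+\alpha}$. Otherwise, the definition of $G$ gives $G\ge\frac78Q'-\sigma P\ge\frac38Q'$. In both cases
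$$G\ge\tfrac38\phi(Q')\qquad\text{and}\qquad G\ge\tfrac\kappa2Q'.$$
We conclude with Lemma 7, since $L'=Q'+\frac12U'$ and $\phi(L')\le\phi(Q')+\frac12U'$. □

**Proof of Theorem 2.** Suppose that the first $k$ steps from $p$ are long, and write $\delta=\delta(p)$. By Lemmas 3 and 8, $L$ increases at each of these steps and stays in $[\delta,2W]$. Since $\phi$ is increasing, each step satisfies $\int_L^{L'}d\xi/\phi(\xi)\ge3/64$. Therefore
$$\frac{3k}{64}\le\int_\delta^{2W}\big(\xi^{-1-\alpha}+\xi^{-1}\big)\,d\xi\le2\delta^{-\alpha}+\log\frac{2W}{\delta}\le3\delta^{-\alpha}+\log(2W).$$
So some step is not long. By Lemma 5, two steps later the orbit lies in $\{\omega<4\}$. This gives
$$k(p)\le64\,\delta^{-\alpha}+\tfrac{64}3\log(2W)+2\le64\,\delta^{-\alpha}+23\log(2W).$$

If $\kappa>0$, Lemma 8 shows that each long step multiplies $L$ by at least $(1-\kappa/16)^{-1}\ge e^{\kappa/16}$. Hence $k\le\frac{16}\kappa\log(2W/\delta)$, which gives the second bound.

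By Theorem 1, the iterates of $N$ converge uniformly on the open set $\{\omega<4\}$, with limits in $V$. Every orbit in $\mathbb X\setminus\Sigma$ enters this set, and $M=M\circ N^k$. So $M$ is defined and continuous on $\mathbb X\setminus\Sigma$. It is the identity on $V$. □

### Section 2.4. Cycles.

**Proof of Theorem 3.** We first treat one real binary form of degree $d\ge2$, with weight $w<d$. Let $x,u$ be an orthonormal basis of $\mathbb R^2$. For $0<\theta<\pi/2$ put
$$y=\cos\theta\,x+\sin\theta\,u,\qquad t=\tan\theta,\qquad\chi=\cos^d\theta,$$
$$\tau=\frac{d\chi}{d\chi^2+w(1-\chi^2)+d^2\chi^2t^2},\qquad f=K_x-\tau K_y .$$
In the notation of (4),
$$a=1-\tau\chi,\qquad F^2-a^2=\tau^2(1-\chi^2)>0,\qquad J=-\tau d\chi t .$$
In particular $(f,x)\notin\Sigma$. The value of $\tau$ was chosen so that the last formula in (4) gives $\dot x=tu$. Hence
$$N(f,x)=\big((1-b)K_x-\tau K_y,\ y\big).$$

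Suppose that $1-b=\tau^2$. Then $N(f,x)=(K_y-\tau K_x,\,y)$ in $\mathbb X$. This is the same configuration with $x$ and $y$ exchanged, so $N^2(f,x)=(f,x)$. The period is exactly two because $x$ and $y$ are not proportional. The orbit avoids $V$ because the points of $V$ are fixed. It is therefore enough to show that the continuous function $1-b-\tau^2$ of $\theta$ changes sign.

As $\theta\to0$ we have
$$\chi=1-\tfrac d2\theta^2+O(\theta^4),\qquad\tau=1-\big(w+\tfrac d2\big)\theta^2+O(\theta^4),\qquad a=(w+d)\theta^2+O(\theta^4).$$
For small $\theta$ we thus have $0<b\le a$, and
$$1-b-\tau^2\ge1-a-\tau^2=w\theta^2+O(\theta^4)>0 .$$

As $\theta\to\pi/2$, both $\chi$ and $\chi t$ tend to $0$, because $d\ge2$. Thus $\tau\sim d\chi/w$, $F\to1$ and $J=o(\tau)$. It follows that
$$\frac{1-b}{\tau^2}=\frac1{\tau^2}\left(\tau\chi+\frac{aJ^2}{wF^2+J^2}\right)\longrightarrow\frac wd<1 .$$
So the sign does change.

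In the general case, choose $i$ and $j$ with $d=d_{ij}>w_j$. Since $w_j\ge1$, we have $d\ge2$. Fix real unit vectors $x_l\in\mathbb E_l$ for $l\ne j$. Consider the systems whose $i$-th equation is a real binary form in the first two coordinates of $\mathbb E_j$, multiplied by $\prod_{l\ne j}\langle\,\cdot\,,x_l\rangle^{d_{il}}$, and whose other equations are zero. Take $x_j\in\mathbb R^2$.

For such pairs $J_l=0$ when $l\ne j$. By Lemma 1, $N$ preserves this family and acts on it by (4), with $w=w_j$. The family therefore contains the cycle found above. □

### Section 2.5. Slow Orbits at the Threshold.

We again begin with one real binary form of degree $d\ge2$, now with $w=d$. The cycles of Section 2.4 no longer exist, but there are orbits which resemble them for a long time. We construct these orbits backwards.

For small $\tau>0$ put $h=\tau^{2-2/d}$, so that $\tau^2\le h\le\tau$. Let $\mathcal U_\tau$ be the set of points of the form
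$$(g,x'),\qquad g=K_{x'}-\tau K_y+R,$$
where $x',y\in\mathbb R^2$ are unit vectors with $\langle x',y\rangle=\tau^{1/d}$, and $R$ is a real form with $\|R\|\le\tau h$.

The symbols $O$ and $o$ below refer to $\tau\to0$. They are uniform on $\mathcal U_\tau$ and depend only on $d$. On $\mathcal U_\tau$ we have
$$\|g\|^2=1-\tau^2+O(\tau h)=1+O(h),\qquad\delta=\tau^2(1+o(1)).\tag{7}$$

**Lemma 9.** *For small $\tau$, every point of $\mathcal U_\tau$ is the image under $N$ of a point of $\mathcal U_{\tilde\tau}$, for some $\tilde\tau=\tau(1+O(h))$.*

**Proof.** For a real parameter $\xi$ with $|\xi|\le d+2$, let $x$ be the unit vector near $y$ for which $c=\langle x,x'\rangle>0$ and $c^d=\tau(1+\xi h)$. Then $\|x-y\|=O(\tau^{1/d}h)$. Write $x'=c(x+tu)$, where $u\perp x$ is a unit vector and $t>0$. Then $t\sim\tau^{-1/d}$.

Put $A=g(x)$ and $J=Dg(x)u$. We have
$$A=\tau h\,(\xi+\vartheta+o(1)),\qquad J=dt\,c^d+O(\tau h)=dt\,\tau\,(1+O(h)),$$
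where $\vartheta=R(x)/(\tau h)\in[-1,1]$. Define
$$B=\frac{dt\,\|g\|^2}{J+dtA}=\frac{1+O(h)}\tau,\qquad f=g-BK_x,\qquad F^2=\|f\|^2=\|g\|^2-2AB+B^2 .$$
Then $f(x)=A-B$ and $Df(x)u=J\ne0$, so $(f,x)\notin\Sigma$.

By (4), the Newton step at $(f,x)$ has $b=-B$ exactly when
$$A+\frac{BJ^2}{dF^2}=0.\tag{8}$$
Since $F\sim B\sim1/\tau$ and $t^2\tau^2\sim h$, the left side of (8) equals $\tau h\,(\xi+\vartheta+d+o(1))$. It is continuous in $\xi$ and has opposite signs at $\xi=\pm(d+2)$. We choose $\xi$ so that (8) holds.

Then $f-bK_x=g$ and $F^2-ab=\|g\|^2-AB$. By (4) and the definition of $B$,
$$\dot x=\frac{JB}{d(\|g\|^2-AB)}\,u=tu .$$
Thus $N(f,x)=(g,x')$.

Finally put $\tilde\tau=1/(B+\tau)=\tau(1+O(h))$. Then
$$-\tilde\tau f=K_x-\tilde\tau K_{x'}+\tilde\tau\tau(K_y-K_x)-\tilde\tau R .$$
There is a unit vector $\tilde y$ with $\langle x,\tilde y\rangle=\tilde\tau^{1/d}$ and $\|\tilde y-x'\|=O(\tau^{1/d}h)$. Hence $-\tilde\tau f=K_x-\tilde\tau K_{\tilde y}+\tilde R$, where
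$$\|\tilde R\|=O(\tau^{1+1/d}h+\tau^2h)=o(\tau h).$$
For small $\tau$ this shows that $(f,x)\in\mathcal U_{\tilde\tau}$. □

**Proof of Theorem 4.** In the binary case, put $\tau=(5\delta_0)^{1/2}$. Start from any point of $\mathcal U_\tau$ and apply Lemma 9 repeatedly. As long as the parameter stays in $[\tau/2,2\tau]$, each application multiplies it by $1+O(h)$. So it stays in this interval for at least $c_d/h$ applications, where $c_d>0$ depends only on $d$.

By (7), all the points obtained satisfy $\delta_0\le\delta<1/5$ when $\delta_0$ is small, and hence $\omega>4$. The last of them, $p$, therefore has
$$k(p)\ge c_d/h=c_d\,(5\delta_0)^{-(1-1/d)} .$$

In the general case, let $d=W=\sum_jD_j$, and let the $i$-th equation have multidegree $(D_1,\dots,D_r)$. We regard $\mathbb R^2$ as a subset of each $\mathbb E_j$. Every real binary form of degree $d$ can be written as $f=\sum_l\alpha_lK_{y_l}$ with $y_l\in\mathbb R^2$. Associate to it the system whose $i$-th equation is
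$$\hat f=\sum_l\alpha_lK_{(y_l,\dots,y_l),i}$$
and whose other equations are zero. The two families of kernels have the same Gram matrix $(\langle y_l,y_{l'}\rangle^d)$, so $f\mapsto\hat f$ is a well-defined isometry.

At the point $(x,\dots,x)$ the value of $\hat f$ is $f(x)$. Its derivative in the $j$-th group is $(D_j/d)\,Df(x)$ on $\mathbb C^2$, and zero on the orthogonal complement. Since $w_j=D_j$, the quantities $S$, $b$, $\sigma$ and each $\dot x_j$ of Lemma 1 coincide with those of $(f,x)$ for the weight $d$. So the map $(f,x)\mapsto(\hat f,x,\dots,x)$ commutes with $N$ and preserves $\delta$. The theorem follows from the binary case. □

## References.

[1] A. Ben-Israel, A Newton-Raphson Method for the Solution of Systems of Equations, J. Math. Anal. Appl. 15, 243-252 (1966).

[2] L. Blum, F. Cucker, M. Shub, S. Smale, Complexity and Real Computation, Springer (1998).

[3] J.-P. Dedieu, M.-H. Kim, Newton's Method for Analytic Systems of Equations with Constant Rank Derivatives, J. of Complexity 18, 187-209 (2002).

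[4] J.-P. Dedieu, M. Shub, Multihomogeneous Newton Methods, IBM Research Report RC 21007 (1997); Math. Comp. 69, 1071-1098 (2000). We use the numbering of the report.

[5] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35, 355-357 (1937).

[6] L. Ness, A Stratification of the Null Cone via the Moment Map, Amer. J. Math. 106, 1281-1329 (1984).

[7] O. Penrose, L. Onsager, Bose-Einstein Condensation and Liquid Helium, Phys. Rev. 104, 576-584 (1956).

[8] B. Polyak, A. Tremba, Solving Underdetermined Nonlinear Equations by Newton-like Method, arXiv:1703.07810 (2017).

[9] É. Schost, P.-J. Spaenlehauer, A Quadratically Convergent Algorithm for Structured Low-Rank Approximation, Found. Comput. Math. 16, 457-492 (2016).

[10] M. Shub, Some Remarks on Bézout's Theorem and Complexity Theory, in: Proceedings of the Smalefest, Springer, 443-455 (1993).

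[11] M. Shub, S. Smale, Complexity of Bézout's Theorem IV: Probability of Success, Extensions, SIAM J. Numer. Anal. 33, 128-148 (1996).

[12] R. Zhang, Newton Retraction as Approximate Geodesics on Submanifolds, arXiv:2006.14751 (2020).
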